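# Randomization at Rare States Is Unnecessary: Near-Optimal Purification for Multi-Objective Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Provably efficient algorithms for multi-objective reinforcement learning (MORL) typically return stochastic policies, while many applications require deterministic ones. This paper determines the worst-case cost of that requirement, up to logarithmic factors, for every fixed number $m$ of objectives. Suppose a policy randomizes only at state–step pairs that it visits with probability at most $\delta$. We prove that some deterministic Markov policy matches all $m$ of its values to within $\delta H\cdot\mathrm{polylog}(H)$, where $H$ is the horizon. A single decision can already cost $\Omega(\delta H)$. No assumption is made on the transitions or the number of states. In contrast, step-by-step rounding gives a bound that is vacuous for $H\ge\delta^{-2}$, and independent rounding can lose $\Omega(H)$. The proof is a degree argument on linear scalarizations with prices on states. As a consequence, one round of preference-free exploration yields deterministic policies that compete with all such stochastic policies under every Tchebycheff preference. Lastly, for large $m$, we show that every policy can be matched to within $\varepsilon H$ by a Markov policy that randomizes at only $O(\varepsilon^{-2}\log m)$ state–step pairs.

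## 1 Introduction

MORL seeks policies that trade off several reward functions according to a learner's preference. The available trade-offs depend on the policy class. Stochastic policies have a convex set of value vectors, and Qiu et al. (2024) show how to traverse its Pareto front efficiently by Tchebycheff scalarization. Their algorithms output a mixture of policies, any one of which may be far from the requested trade-off. Deterministic policies have a finite, non-convex value set, and that work leaves their treatment open.

Randomization clearly matters at a state that is visited often. A coin tossed at a rarely visited state, however, has little effect on any objective. One would expect that many such coins could be replaced by a suitable pattern of fixed actions. This holds in the limit where all transitions are atomless (Feinberg and Piunovskiy, 2002, 2019), but that theory gives no bound for a finite model. Linear programming leaves at most $m$ randomized states (Ross, 1989; Altman, 1999), but it does not control how often they are visited. We therefore ask:

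> *Can every trade-off achieved by randomizing at rare states be achieved, almost without loss, by one deterministic Markov policy?*

The main difficulty is that rounding changes which states are rare. Under a deterministic Markov policy, trajectories that meet must take the same action. Over a long horizon, almost all trajectories can merge, and then one later decision moves all the probability. Moreover, with several objectives the rounding error is a vector, and both options at the next decision may increase its length.

**Contribution.** Our results are as follows.

- We prove a purification theorem for any fixed number of objectives (Theorem 3.2). All randomization at state–step pairs of probability at most $\delta$ can be moved to at most $m$ pairs *that are still rare*, with all $m$ values unchanged. Removing these last coins costs $\tilde O(\delta H)$, which is optimal up to logarithmic factors.
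- We show that a policy that randomizes only at rare pairs has the same occupancy measure as a mixture in which *every* deterministic component is close to the requested trade-off (Corollary 3.4). We also obtain a preference-free learning guarantee for deterministic policies against a stochastic benchmark (Theorem 4.1).
- For many objectives and arbitrary policies, we reduce the classical bound of $m$ randomizations to $O(\varepsilon^{-2}\log(2+m\varepsilon^2))$ at accuracy $\varepsilon H$ (Theorem 5.1).

Theorem 3.2 is an existence result. Its constant grows quickly with $m$, and its proof does not give a polynomial-time algorithm.

**Related Work.** Purification goes back to Dvoretzky, Wald and Wolfowitz (1951). Feinberg and Piunovskiy (2002, 2019) extend it to atomless Markov decision processes; see also Dufour and Prieto-Rumeau (2025). For one-step problems, its quantitative form is the Shapley–Folkman lemma (Starr, 1969). That lemma needs the decisions to contribute additively, which fails when earlier actions determine later visitation probabilities.

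The closest published finite result that we know concerns confluent flows. Chen et al. (2007) turn a flow of congestion one with $k$ sinks into a flow of congestion $1+\ln k$ that leaves each node along a single edge. Their model has deterministic transitions and no reward vector.

Exact optimization over deterministic policies is NP-hard (Feinberg, 2000; Delgrange et al., 2020). McMahan (2024) gives an approximation scheme for one constraint, whose policies use memory and compete with other deterministic policies. Our policies use no memory and compete with stochastic ones.

**Notation.** We write $[n]=\{1,\dots,n\}$, and $\Delta_m$ is the probability simplex. Intervals of indices contain only integers. The notation $\tilde O$ hides powers of $\log H$ and factors depending only on $m$.

## 2 Problem Formulation

**Multi-Objective Markov Decision Process.** We use the episodic model $(\mathcal S,\mathcal A,H,m,\mathbb P,\mathbf r)$ of Qiu et al. (2024). It has finite state and action spaces, transitions $\mathbb P_h$, rewards $r_{i,h}(s,a)\in[0,1]$ for $i\in[m]$, and a fixed initial state. A random initial state is modeled by one extra step. A *point* is a pair $t=(h,s)$. A policy $\pi$ assigns an action distribution $\pi_t$ to each point, so all policies are Markov. The deterministic policies form the class $\Pi_{\mathrm D}$.

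**Value Function.** Let $\mathbf V(\pi)\in[0,H]^m$ be the vector of expected total rewards, and let $V_i^*=\max_\pi V_i(\pi)$. For a preference $\lambda\in\Delta_m$ and a fixed $\iota>0$, the Tchebycheff scalarization is
$$\mathrm{TCH}_\lambda(\pi)=\max_{i\in[m]}\lambda_i\big(V_i^*+\iota-V_i(\pi)\big).$$

**Visitation Probabilities.** Let $d_t(\pi)$ be the probability that $\pi$ visits $t$. The occupancy measure of $\pi$ is $(d_t(\pi)\pi_t(a))_{t,a}$. Let $\mathrm{hit}_\pi(F)$ be the probability of visiting at least one point of $F$. Two policies that agree outside $F$ can be coupled until the first visit to $F$. Hence they have the same $\mathrm{hit}(F)$, and their values differ by at most $H\cdot\mathrm{hit}(F)$ in each objective.

**Definition 2.1 (Diffuse Policy).** A policy $\pi$ is *$\delta$-diffuse* if $d_t(\pi)\le\delta$ at every point $t$ where it randomizes. These policies form the class $\Pi_\delta$.

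Thus $\Pi_{\mathrm D}\subseteq\Pi_\delta$, and $\Pi_1$ is the whole stochastic class. The condition concerns only $\pi$. Other policies may concentrate on a single state.

## 3 Purification of Diffuse Policies

The simplest rounding method samples one action at each point, independently. It can fail completely.

**Example 3.1.** Let $H\ge4$ be even. The first step leads to a uniform state in $[S]$. At steps $2,\dots,H/2-1$, action $a\in[S]$ leads to state $a$. At step $H/2$ the agent chooses one of two absorbing states, and the $i$-th pays one unit per step to objective $i$. Making all these choices uniformly gives a $1/S$-diffuse policy with value $(H/4,H/4)$.

Under independent rounding, two distinct trajectories merge with probability $1/S$ per step. All of them merge before the final choice with probability at least $1-S^2(1-1/S)^{H/2-2}$. So for $H\gg S\log S$, the rounded value is almost always $(H/2,0)$ or $(0,H/2)$.

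A better method applies the Shapley–Folkman lemma backward, one step at a time. Each step leaves at most $m$ randomized points. Rounding these without bias gives a martingale error of order $m\delta H^{3/2}$. This exceeds the range of the values once $H\ge\delta^{-2}$. Our main theorem replaces the extra $\sqrt H$ by a power of $\log H$.

**Theorem 3.2 (Purification).** *There is a number $\Gamma_m=2^{O(m^3)}\log^{m(m+1)}(2H)$ with the following property. Let $\pi$ be any policy, and let $N$ be any set of points with $d_t(\pi)\le\delta$ for all $t\in N$. Then there are a policy $\pi'$ and a set $F\subseteq N$ such that $\pi'$ agrees with $\pi$ outside $N$, is deterministic on $N\setminus F$, and satisfies*
$$\mathbf V(\pi')=\mathbf V(\pi),\qquad |F|\le m,\qquad \mathrm{hit}_{\pi'}(F)\le\Gamma_m\delta .$$
*In particular, for every $\pi\in\Pi_\delta$ there is $\sigma\in\Pi_{\mathrm D}$ with*
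$$\|\mathbf V(\sigma)-\mathbf V(\pi)\|_\infty\le\Gamma_m\,\delta H .$$

The error is two-sided, so the theorem covers equality constraints and non-monotone utilities as well as Pareto optimality. Its first part applies to every policy: randomization can be kept at the frequently visited points and removed everywhere else, at cost $\tilde O(\delta H)$.

**Proposition 3.3 (Lower Bound).** *For $m=2$, $H\ge2$ and $\delta\in(0,1]$, there are a model and a policy $\pi\in\Pi_\delta$ such that every $\sigma\in\Pi_{\mathrm D}$ has $V_i(\sigma)\le V_i(\pi)-\delta(H-1)/2$ for some $i$.*

For each fixed $m\ge2$, the worst-case Hausdorff distance between $\mathbf V(\Pi_{\mathrm D})$ and $\mathbf V(\Pi_\delta)$ is therefore $\tilde\Theta(\delta H)$. The theorem also changes what can be asked of a mixture of policies.

**Corollary 3.4 (Mixtures with Accurate Components).** *The occupancy measure of any $\pi\in\Pi_\delta$ is a convex combination of occupancy measures of deterministic policies $\sigma$, each satisfying $\|\mathbf V(\sigma)-\mathbf V(\pi)\|_\infty\le\Gamma_{m+1}\delta H$.*

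This mixture reproduces $\pi$ in expectation for every reward function. For the $m$ given objectives, it is also accurate whichever component is drawn.

## 4 Preference-Free Learning of Deterministic Policies

**Algorithm.** Suppose the rewards and transitions are unknown.

1. *Exploration.* Run the preference-free exploration algorithm of Qiu et al. (2024, Algorithm 2, option I) for $T$ episodes. Form the empirical model, using an arbitrary transition distribution at each unvisited state–action pair.
2. *Planning.* Given $\lambda$, return a policy $\hat\sigma_\lambda\in\Pi_{\mathrm D}$ that minimizes $\mathrm{TCH}_\lambda$ in the empirical model.

**Theoretical Result.** Theorem 3.2 lets us compare this output with stochastic policies.

**Theorem 4.1.** *With probability at least $1-\xi$, simultaneously for all $\lambda\in\Delta_m$ and $\delta>0$,*
$$\mathrm{TCH}_\lambda(\hat\sigma_\lambda)\le\inf_{\pi\in\Pi_\delta}\mathrm{TCH}_\lambda(\pi)+\Gamma_m\delta H+O\Big(\sqrt{H^6|\mathcal S|^2|\mathcal A|\varrho/T}\Big),$$
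*where $\varrho=\log(m|\mathcal S||\mathcal A|HT/\xi)$.*

**Remark 4.2.** The last term is the rate that Qiu et al. obtain for mixtures. The new content is that, whenever the stochastic optimum is diffuse, a single deterministic policy attains this rate up to the purification error. The learner does not need to know $\delta$. The planning step is a finite search, and we do not claim that it runs in polynomial time.

## 5 Extension to Many Objectives

The constant $\Gamma_m$ is useful only for small $m$. For large $m$ we bound the *number* of randomized points instead, with no diffuseness assumption.

**Theorem 5.1 (Few Randomized Points).** *For every policy $\pi$ and $\varepsilon\in(0,1)$, there is a policy $\pi'$ with $\|\mathbf V(\pi')-\mathbf V(\pi)\|_\infty\le\varepsilon H$ that randomizes at $O(\varepsilon^{-2}\log(2+m\varepsilon^2))$ points.*

The constant is absolute. The proof makes $O(\log(2|\mathcal S||\mathcal A|H))$ calls to a randomized polynomial-time partial coloring algorithm.

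**Remark 5.2.** Sampling gives a *mixture* of $O(\varepsilon^{-2}\log m)$ deterministic policies with this accuracy. The Markov policy with the same occupancy measure may still randomize at very many points. Our proof adapts the halving method for approximate Carathéodory bounds (see Reis and Rothvoss, 2022) so that it preserves the flow equations.

## 6 Theoretical Analysis

### 6.1 Proof Sketch of Theorem 3.2

We first reduce to $n\le mH$ binary decisions, called switches. For $w\in[-1,1]^m$, a policy $v$ that is optimal for the linear scalarization $\langle w,\mathbf V\rangle$ satisfies $\langle w,\mathbf V(v)-\mathbf V(\pi)\rangle\ge0$. If we interpolate between optimal policies at ties, a degree argument finds a policy with value $\mathbf V(\pi)$ and at most $m$ randomized switches. These switches may be visited often.

To prevent this, we charge a price $p_t$ for visiting a tied switch $t$. The price preserves the tie and steers earlier decisions away from $t$. We raise it until $t$ is rarely visited, move the switch, and lower the price again. Ties that arise at earlier switches are handled recursively. This is in the spirit of complementary pivoting (Lemke and Howson, 1964). With prices, optimality gives only
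$$\langle w,\mathbf V(v)-\mathbf V(\pi)\rangle\ \ge\ \sum_t p_t\big(d_t(v)-\delta\big).$$
So we need the priced switches to have probability at least $\delta$ on average.

A fixed threshold for "rarely visited" does not ensure this, because moving one earlier switch can take $d_t$ from above the threshold to zero. We therefore let the threshold rise with the surplus accumulated in the sum above. The surplus is recorded by $m$ recursions of the type introduced by Lindley (1952), one for each dimension. Their logarithms produce the factors $\log H$. Lemma B.2 proves that this rule keeps the sum essentially nonnegative. Lemma B.3 constructs the family of policies to which the degree argument is applied.

### 6.2 Proof Sketch of Theorem 5.1

Cut an episode at its visits to randomized points. The value is affine in the probabilities of the resulting segments, whose expected lengths total at most $H$. The flow equations use at most half of the available dimensions. Partial coloring in the remaining ones removes a constant fraction of the randomized actions with small error.

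## 7 Conclusion

For any fixed number of objectives, removing all randomization at rare states costs at most a polylogarithmic factor more than removing one rare coin in the worst case. Thus any large advantage of stochastic policies comes from frequently visited states. For general $m$, it remains open whether the purified policy can be found in polynomial time, whether the dependence on $m$ can be made polynomial, and whether the factors $\log H$ are needed.

# Appendix

## A Flow Representation

Fix a set $F$ of points, and fix the action distributions outside $F$. For $e=(t,a)$ with $t\in F$, let $q(t'\mid e)$ be the probability that $t'$ is the next point of $F$ visited after $a$ is played at $t$. Let $\bar{\mathbf r}_e$ be the expected reward from that step until just before the next visit to $F$, or until the episode ends. Define $q(\cdot\mid\circ)$ and $\bar{\mathbf r}_\circ$ likewise from the start of the episode.

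**Lemma A.1.** *A vector $y\ge0$ has the form $y_{t,a}=d_t(\pi)\pi_t(a)$ for some completion $\pi$ on $F$ if and only if*
$$\sum_a y_{t,a}=q(t\mid\circ)+\sum_e y_e\,q(t\mid e)\qquad\text{for all }t\in F.\tag{1}$$
*In that case $\mathbf V(\pi)=\bar{\mathbf r}_\circ+\sum_e y_e\bar{\mathbf r}_e$.*

*Proof.* Cutting an episode at its visits to $F$ gives both identities. Conversely, take $\pi_t$ proportional to $y_{t,\cdot}$, and arbitrary where this vector vanishes. Since $q(t\mid e)\neq0$ only if $e$ belongs to an earlier step than $t$, induction on the step shows that $\pi$ induces $y$. ∎

## B Proofs for Section 3

### B.1 Reduction to Binary Switches

We may assume $0<\delta\le1$. Let $\mathcal X$ be the set of policies that agree with $\pi$ outside $N$, have value $\mathbf V(\pi)$, and have $d_t\le\delta$ at every $t\in N$ where they randomize. It contains $\pi$. The *excess* of a policy $x$ at $t\in N$ is $|\mathrm{supp}\,x_t|-1$.

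**Lemma B.1.** *Some $x\in\mathcal X$ has total excess at most $mH$.*

*Proof.* Choose $x\in\mathcal X$ of least total excess. Let $F$ be its randomized points in $N$. By minimality, they all have positive probability. Let $y$ be as in Lemma A.1.

Suppose some step $h$ has total excess at least $m+1$, and let $f$ be the number of points of $F$ after step $h$. Consider perturbations of the positive entries of $y$ at steps $\ge h$ that preserve each sum $\sum_a y_{t,a}$. They form a space of dimension at least $m+1+f$. Preserving (1) and the value imposes at most $f+m$ further linear conditions, so a nonzero perturbation remains. Move along it until an entry vanishes. The resulting policy lies in $\mathcal X$ and has smaller excess, a contradiction. ∎

Replace each point of $N$ where $x$ has support $\{a_1,\dots,a_j\}$ by a chain of $j-1$ *switches*. In position $0$, the $i$-th switch plays $a_i$. In position $1$, it passes to the next switch, or plays $a_j$ if it is the last. Keep $x$ at all other points.

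Number the $n\le mH$ switches in time order. If $n=0$ we are done. A *setting* $\alpha\in[0,1]^n$ lists the probabilities of position $1$ and defines a policy. We regard $x$ as a setting. From now on, $d_t$ and $\mathrm{hit}$ refer to switches. We use these facts:

- $\mathbf V(\alpha)$ is affine in each coordinate of $\alpha$.
- $\mathrm{hit}_\alpha(F)$ is monotone and subadditive in $F$. It depends only on the $\alpha_s$ with $s<\max F$ and $s\notin F$.
- $d_t(x)\le\delta$ for all $t$. Hence $d_t(\alpha)\le\mathrm{hit}_\alpha([n])=\mathrm{hit}_x([n])\le n\delta$ for every $\alpha$.

### B.2 Lemmas for Theorem 3.2

**Constants.** For $0\le k\le m$, set
$$K=2^{m(m+1)+4},\qquad \rho_k=4\delta K^{m-k},\qquad J=1+\log_2(1+m^2H^2),$$
$$\Lambda=4mJ^m,\qquad B=4\Lambda^{m+1}\rho_0,\qquad \Gamma_m=4K^m\Lambda^{m+1}.$$
Thus $B/4=\Gamma_m\delta$. Fix $\zeta\in(0,1)$, which will eventually tend to zero.

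**Reserves and Thresholds.** For prices $p\in\mathbb R^n_{\ge0}$, a setting $z\in\{0,1\}^n$ and $I\subseteq[n]$, put
$$p(I)=\sum_{t\in I}p_t,\qquad W(z,I)=\sum_{t\in I}p_td_t(z),\qquad \kappa=\frac{\delta\,(p([n])+\zeta)}{n}.$$
For $k\in[m]$, define the *reserves* by $R_0^k(z)=0$ and
$$R_t^k(z)=\max\big\{0,\ R_{t-1}^k(z)+p_t(d_t(z)-\rho_k)\big\}.$$
Set $R^0_t=0$. For $k\ge1$ we have
$$p_t(d_t(z)-\rho_k)\le R^k_t(z)-R^k_{t-1}(z)\le p_td_t(z),\qquad R_t^{k-1}(z)\le R_t^k(z)\le n^2\kappa.\tag{2}$$
The *threshold* of switch $t$ is
$$b_t(z)=B\Big(1+\sum_{k=1}^mJ^{k-1}\log_2\big(1+R_t^k(z)/\kappa\big)\Big).$$
Each logarithm lies in $[0,J-1]$, so $B\le b_t(z)\le BJ^m$. The threshold is continuous in $p$ and depends on $z$ only through $z_1,\dots,z_{t-1}$.

**Loads.** The *load* of $F=\{s_1<\dots<s_j\}$, where $1\le j\le m+1$, is
$$\mu_z(F)=\min_{l\le j}\ \Lambda^l\,\mathrm{hit}_z(\{s_l,\dots,s_j\}).$$
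It satisfies
$$\Lambda\, d_{s_j}(z)\le\mu_z(F)\le\Lambda^{m+1}d_{s_j}(z).\tag{3}$$
Deleting elements other than $s_j$ cannot increase the load. Indeed, what remains of a minimizing final segment has no larger hitting probability and starts at no larger rank.

**Certificates.** Fix $p$ and $v\in\{0,1\}^n$. Consider sets $D_1,\dots,D_{\ell+1}$ with
$$D_t\subseteq[t-1],\qquad |D_t|\le m,\qquad D_{t+1}\subseteq D_t\cup\{t\}.$$
One should think of $D_t$ as the earlier switches that are free to move when $t$ is examined. Let
$$Z_t=\{z\in\{0,1\}^n:\ z_s=v_s\text{ for all }s\in[t-1]\setminus D_t\},$$
so that $Z_{t+1}\subseteq Z_t$. A *witness* for $t$ is a setting $z\in Z_t$ with
$$\mu_z(D_t\cup\{t\})>b_t(z)-B/2.$$
The sets form a *certificate of length $\ell$* for $(p,v)$ if, for every $t\le\ell$:

- **(C1)** if $t\in D_{t+1}$, then $\mu_z(D_{t+1})\le b_t(z)$ for all $z\in Z_{t+1}$;
- **(C2)** if $p_t>0$, then $t$ has a witness.

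The witnesses for different switches may all differ from $v$. The next lemma shows that $v$ itself nevertheless visits the priced switches often.

**Lemma B.2 (Surplus).** *If $(p,v)$ has a certificate of length $\ell$, then*
$$W(v,[\ell])\ge2\delta\,p([\ell])-\tfrac\delta2\big(p([n])+\zeta\big).$$

*Proof.* Let $p^+(I)=p(I)+\kappa|I|/\rho_m$. Define $\theta_0=0$ and $\theta_k=2^m(\theta_{k-1}+8/K)$. Induction gives $\theta_k\le2^{(m+1)k}\cdot8/K$, so $\theta_m\le1/2$. We prove the following for $k=0,\dots,m$.

**Claim $k$.** *Let $I=[\tau,\tau']\subseteq[\ell]$ satisfy $|D_t\cap I|\le k$ for all $t\in I$, and let $u\in Z_{\tau'}$. Suppose that each switch in a set $A\subseteq I$ has a witness that agrees with $u$ before $\tau$. Then*
$$R^k_{\tau-1}(u)+W(u,I)\ge\rho_k\big(p(A)-\theta_k\,p^+(I)\big).$$

The lemma follows from Claim $m$ with $I=[\ell]$, $u=v$ and $A=\{t\le\ell:p_t>0\}$.

To prove the claims, write $Y_t=D_t\cap I$ and fix one such witness $z^t$ for each $t\in A$. Both $z^t$ and $u$ lie in $Z_t$. Hence, before $t$, they differ only on $Y_t$.

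If $k=0$, this gives $d_t(u)=d_t(z^t)$. By (3), $d_t(z^t)>B/(2\Lambda^{m+1})>\rho_0$, which proves Claim $0$. Now let $k\ge1$.

**Part 1) Reduce to overdrafts.** Let
$$A'=\{t\in A:\ R^k_{t-1}(u)+p_t(d_t(u)-\rho_k)<0\}.$$
For $t\in A'$ we have $R_t^k(u)=0$ and $d_t(u)<\rho_k$. For $t\in A\setminus A'$, the increment of $R^k(u)$ equals $p_t(d_t(u)-\rho_k)$. Summing the increments over $I$ and using (2) gives
$$0\le R^k_{\tau'}(u)\le R^k_{\tau-1}(u)+W(u,I)-\rho_k\,p(A\setminus A').$$
It therefore suffices to prove $p(A')\le\theta_kp^+(I)$.

**Part 2) Divide $I$ into epochs.** Let $\tau_0=\tau_1=\tau$. Let $\tau_{i+1}$ be the first $t\in I$ with $t>\tau_i$ such that $Y_t$ has no element smaller than $\tau_i$. If there is none, set $\tau_{i+1}=\tau'+1$ and stop. The epochs $I_i=[\tau_i,\tau_{i+1}-1]$ partition $I$, with $I_0=\emptyset$. For $t\in I_i$,
$$Y_t\subseteq[\tau_{i-1},t-1],\qquad |Y_t\cap I_i|\le k-1.\tag{4}$$
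The first statement holds because a switch that leaves the sets $D_t$ never returns. The second is trivial for $t=\tau_i$. For $t>\tau_i$, it holds because $Y_t$ still has an element smaller than $\tau_i$.

Fix an epoch $I_i$ that meets $A'$. Put
$$t^*=\max(A'\cap I_i),\qquad I^*=[\tau_{i-1},t^*],\qquad t_0=\tau_{i-1}-1,\qquad Q=\rho_kp(I^*)+\kappa.$$
Since $R^k_{t^*}(u)=0$, (2) gives
$$R^k_{t_0}(u)+W(u,I^*)\le Q-\kappa.\tag{5}$$

**Part 3) A witness cannot have gained much.** Let $t\in A'\cap I_i$ and $z=z^t$. By (4), $z$ and $u$ agree before $\tau_{i-1}$, so they have the same reserves at $t_0$. We show that
$$W(z,[\tau_{i-1},t])<3Q.\tag{6}$$
Suppose not. Then $Y_t\neq\emptyset$, by (5). For $s\in I^*$ and $j\ge k$, (2) and (5) give
$$R^j_t(z)\ge R^j_{t_0}(u)+3Q-\rho_jp(I^*)\ge R^j_{t_0}(u)+2Q\ge R^j_s(u)+Q.$$
They also give $\kappa+R^k_s(u)\le Q$, and hence $\kappa+R^k_t(z)\ge2(\kappa+R^k_s(u))$.

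Now compare the sums that define $b_t(z)$ and $b_s(u)$. The terms with index above $k$ do not decrease. Term $k$ increases by at least $J^{k-1}$. The terms below $k$ decrease by at most $J^{k-1}-1$ in total. Therefore
$$b_s(u)\le\beta:=b_t(z)-B\qquad\text{for all }s\in Y_t.$$

Write $D_t=\{s_1<\dots<s_L\}$, so that $Y_t$ is a final segment of $D_t$. If $s_l\in Y_t$, then $\{s_1,\dots,s_l\}\subseteq D_{s_l+1}$ and $u\in Z_{s_l+1}$. By (C1) and monotonicity of the load, some $l'\le l$ satisfies
$$\mathrm{hit}_u(\{s_{l'},\dots,s_l\})\le\Lambda^{-l'}\beta .$$
Apply this to $l=L$, then to $l'-1$, and so on, until the resulting blocks cover $Y_t$. Let $l^*$ be the last value of $l'$. There are fewer than $m$ other blocks, and each has $l'\ge l^*+1$.

The set $G=\{s_{l^*},\dots,s_L,t\}$ contains $Y_t$, so $\mathrm{hit}_z(G)=\mathrm{hit}_u(G)$. Subadditivity and $d_t(u)<\rho_0$ now give
$$\mu_z(D_t\cup\{t\})\le\Lambda^{l^*}\mathrm{hit}_u(G)\le\beta+\frac{m\beta}{\Lambda}+\Lambda^m\rho_0\le\beta+\frac B4+\frac B4=b_t(z)-\frac B2.$$
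This contradicts the fact that $z$ is a witness, and proves (6).

**Part 4) Apply the induction hypothesis.** Group the switches $t\in A'\cap I_i$ by the restriction of $z^t$ to $[\tau_i-1]$. These restrictions agree with $v$ outside $D_{\tau_i}$, so there are at most $2^m$ groups.

Let $A''$ be a group, let $t=\max A''$, and let $z=z^t$. By (4), Claim $k-1$ applies to the interval $[\tau_i,t]$, the setting $z$, and the set $A''$. Together with (2), (5) and (6), it gives
$$\begin{aligned}
\rho_{k-1}\big(p(A'')-\theta_{k-1}p^+(I_i)\big)
&\le R^{k-1}_{\tau_i-1}(z)+W(z,[\tau_i,t])\\
&\le R^k_{t_0}(u)+W(z,[\tau_{i-1},t])\\
&\le4Q\ \le\ 4\rho_k\,p^+(I_{i-1}\cup I_i).
\end{aligned}$$
Divide by $\rho_{k-1}=K\rho_k$ and sum over all groups and epochs. This yields
$$p(A')\le2^m(\theta_{k-1}+8/K)\,p^+(I)=\theta_k\,p^+(I).\qquad∎$$

**Priced Scalarization.** For $w\in U=[-1,1]^m$, consider maximizing
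$$\langle w,\mathbf V(\alpha)\rangle-\sum_tp_td_t(\alpha)$$
by backward induction. Let $g_t(w,p)$ be the optimal continuation value of position $0$ at switch $t$, minus that of position $1$. It is continuous and depends only on $w$ and $p_{t+1},\dots,p_n$.

Call $v\in\{0,1\}^n$ *nearly greedy at $t$* if either $v_t=0$ and $g_t\ge-\zeta/n$, or $v_t=1$ and $g_t\le\zeta/n$. The suboptimality of $v$ is the expected sum of its one-step losses. So if $v$ is nearly greedy at every switch, it is $\zeta$-optimal, and comparison with $x$ gives
$$\langle w,\mathbf V(v)-\mathbf V(x)\rangle\ge W(v,[n])-\delta\,p([n])-\zeta.\tag{7}$$

**Cells.** Define price caps, from $t=n$ down to $t=1$, by
$$\bar p_t=3\sum_{s>t}\bar p_s+2(mH+2)/\delta.$$
For $0\le t\le n$, let
$$X_t=U\times\prod_{s>t}[0,\bar p_s],\qquad E_t=X_0\times[0,1]^t.$$
A point of $E_t$ consists of a weight, all the prices, and a setting of the first $t$ switches. Subdivide each interval factor of $X_0$ so finely that, on every product cell, each $g_t$ varies by at most $\zeta/n$ and each $b_t(z)$ by at most $B/2$. The switch intervals $[0,1]$ are not subdivided.

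All cells below are closed product cells of dimension at most $m$. A *chain* is a formal sum of cells of one dimension, with coefficients modulo $2$, and $\partial$ is the boundary operator. For a cell $C$ of $E_t$, let $D(C)$ be the set of switches whose coordinate ranges over $[0,1]$ in $C$. A *corner* of $C$ is a setting $v\in\{0,1\}^n$ whose first $t$ coordinates occur in $C$.

**Lemma B.3 (A Family of Policies).** *For $0\le t\le n$, there is a linear map $\Phi_t$ from chains of $X_t$ to chains of $E_t$ that preserves dimension, commutes with $\partial$, and has the following properties.*

- **(a)** *The projection $E_t\to X_t$ maps the chain $\Phi_tc$ to $c$, and maps each of its cells into a cell of $c$.*
- **(b)** *Let $C$ be a cell of $\Phi_tc$, let $(w,p)$ occur in $C$, and let $v$ be a corner of $C$. Then $v$ is nearly greedy at $1,\dots,t$, and $(p,v)$ has a certificate of length $t$ with $D_{t+1}=D(C)$.*

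*Proof.* Let $\Phi_0$ be the identity, and suppose $\Phi_{t-1}$ has been constructed.

**Part 1) Cutting a chain.** Let $\mathcal G$ be a family of cells closed under taking faces. Write $\mathrm{out}_{\mathcal G}\,c$ for the part of $c$ outside $\mathcal G$, and set
$$\mathrm{cut}_{\mathcal G}\,c=\partial\,\mathrm{out}_{\mathcal G}\,c+\mathrm{out}_{\mathcal G}\,\partial c.$$
This operator commutes with $\partial$. It sends a cell in $\mathcal G$ to zero, and any other cell to the sum of its facets in $\mathcal G$. So every cell of $\mathrm{cut}_{\mathcal G}\,c$ lies in $\mathcal G$ and is a facet of a cell of $c$ outside $\mathcal G$.

We use two such families. The first, $\mathcal G$, consists of the cells of $X_t$ on which $g_t\ge0$ everywhere. The second, $\mathcal L$, consists of the *light* cells of $E_{t-1}$. These are the cells $C$ such that
$$\mu_z(D(C)\cup\{t\})\le b_t(z)$$
for every corner $z$ and every price vector occurring in $C$. Faces of light cells are light, by monotonicity of the load. Call the other cells *heavy*. By the choice of subdivision, a heavy cell has a corner $z$ with $\mu_z(D(C)\cup\{t\})>b_t(z)-B/2$ at all of its price vectors.

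**Part 2) Definition of $\Phi_t$.** For a chain $e$ of $X_t$, put $\Psi e=\Phi_{t-1}(e\times\{0\})$. If $\dim e<m$, also put
$$\Theta e=\Phi_{t-1}(e\times[0,\bar p_t]),\qquad \Omega e=\mathrm{out}_{\mathcal L}\,\Theta e,\qquad \Xi e=\partial\Omega e+\Omega\partial e+\Psi e.$$
In these products, the new coordinate is $p_t$.

Given a chain $c$ of $X_t$, let $c_1=\mathrm{out}_{\mathcal G}\,c$, $c_0=c+c_1$ and $e=\mathrm{cut}_{\mathcal G}\,c$. Define
$$\Phi_tc=(\Psi c_0+\Omega e)\times\{0\}+(\Psi c_1+\Omega e)\times\{1\}+\Xi e\times[0,1],\tag{8}$$
where the new coordinate is now the position of switch $t$. Informally, $e$ is where the switch is tied, $\Omega e$ is where its price is raised, and $\Xi e$ is where it moves.

We have $\partial c_j=(\partial c)_j+e$ for $j\in\{0,1\}$, as well as $\partial\Xi e=\Xi\partial e$ and $\partial e=\mathrm{cut}_{\mathcal G}\,\partial c$. In $\partial\Phi_tc$, the coefficient of $[0,1]$ is therefore $\Xi\partial e$, and the coefficient of $\{j\}$ is
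$$\Psi(\partial c)_j+\Psi e+\partial\Omega e+\Xi e=\Psi(\partial c)_j+\Omega\partial e.$$
Hence $\partial\Phi_tc=\Phi_t\partial c$.

Under projection to $X_t$, the two copies of $\Omega e$ cancel, the last term of (8) drops in dimension, and the rest maps to $c_0+c_1=c$. Every cell in (8) projects into a cell of $c$, by induction. This proves (a).

**Part 3) Every cell at the price cap is light.** Suppose $C$ is a heavy cell of $\Phi_{t-1}(e\times\{\bar p_t\})$. Choose $(w,p)$ in $C$, so that $p_t=\bar p_t$. Choose a corner $v$ that is greedy at $t,\dots,n$.

By induction, $v$ is nearly greedy everywhere and has a certificate of length $t-1$ with $D_t=D(C)$. Since $C$ is heavy, $t$ has a witness. Setting $D_{t+1}=\emptyset$ thus gives a certificate of length $t$. Then (7) and Lemma B.2 imply
$$mH\ge\frac\delta2\,p([t])-\frac{3\delta}2\sum_{s>t}p_s-\frac{\delta\zeta}2-\zeta\ \ge\ mH+2-\frac32,$$
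a contradiction.

Since $\partial\Theta e+\Theta\partial e=\Psi e+\Phi_{t-1}(e\times\{\bar p_t\})$, it follows that
$$\Xi e=\mathrm{cut}_{\mathcal L}\,\Theta e+\big(\Psi e+\mathrm{out}_{\mathcal L}\,\Psi e\big).$$
So every cell of $\Xi e$ is light. Each one is either a cell of $\Psi e$ or a facet of a heavy cell of $\Theta e$.

**Part 4) Proof of (b).** A cell $C$ of (8) has the form $C'\times\{j\}$ or $C'\times[0,1]$. We choose a *parent* $C''\supseteq C'$ as follows. If $C'$ comes from $\Psi c_0$, $\Psi c_1$ or $\Psi e$, let $C''=C'$; in this case $p_t=0$. Otherwise let $C''$ be a heavy cell of $\Theta e$ that equals $C'$ or has $C'$ as a facet.

Apply the induction hypothesis to $C''$, and append $D_{t+1}=D(C)\subseteq D(C'')\cup\{t\}$ to its certificate. If $t\in D(C)$, then $C'$ is light, which gives (C1). If $p_t>0$, then $C''$ is heavy, which gives (C2).

It remains to check that $v$ is nearly greedy at $t$. We have $g_t\ge0$ on the cells of $c_0$, $g_t\le\zeta/n$ on those of $c_1$, and $0\le g_t\le\zeta/n$ on those of $e$. These bounds allow all the positions used in (8). ∎

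### B.3 Proof of Theorem 3.2

Regard $U=X_n$ as the sum of its $m$-dimensional cells. Let $\mathcal C$ be the union of the cells of $\Phi_nU$. By Lemmas B.2 and B.3 and by (7), every corner $v$ of such a cell satisfies
$$\langle w,\mathbf V(v)-\mathbf V(x)\rangle\ge\tfrac\delta2\,p([n])-\tfrac{\delta\zeta}2-\zeta\ge-2\zeta$$
for every $(w,p)$ in that cell. Since $\mathbf V$ is affine in each coordinate, the lower bound $-2\zeta$ also holds with $\alpha$ in place of $v$, for every $(w,p,\alpha)\in\mathcal C$.

Define $f:\mathcal C\to\mathbb R^m$ by
$$f(w,p,\alpha)=\mathbf V(\alpha)-\mathbf V(x)+3\zeta w.$$
On the cells of the cycle $\partial\Phi_nU=\Phi_n\partial U$ we have $\|w\|_\infty=1$, and so $\langle w,f\rangle\ge\zeta>0$. On these cells, $f$ is therefore homotopic to the projection onto $w$, along straight lines that avoid the origin.

By Lemma B.3(a), that projection sends the cycle to $\partial U$. The class of $\partial U$ is nonzero in the reduced homology group $\tilde H_{m-1}(\mathbb R^m\setminus\{0\};\mathbb Z_2)$. But the cycle bounds in $\mathcal C$, so its image under $f$ would be zero in this group if $f$ never vanished. Hence $f$ vanishes at some $(w,p,\alpha)\in\mathcal C$, and there
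$$\|\mathbf V(\alpha)-\mathbf V(x)\|_\infty\le3\zeta.$$

Let $C$ be a cell of $\Phi_nU$ containing this point, let $D=D(C)$, and let $v$ be a corner of $C$. Then $|D|\le m$, and $\alpha$ agrees with $v$ outside $D$. In the certificate, each $t\in D=D_{n+1}$ belongs to $D_{t+1}$. So (C1) and (3) give $d_t(v)\le BJ^m/\Lambda$. Therefore
$$\mathrm{hit}_\alpha(D)=\mathrm{hit}_v(D)\le mBJ^m/\Lambda=\Gamma_m\delta.$$

The settings that are integral outside some set $D$ with $|D|\le m$ and $\mathrm{hit}(D)\le\Gamma_m\delta$ form a compact set that does not depend on $\zeta$. Letting $\zeta\to0$, we find such a setting with value exactly $\mathbf V(x)=\mathbf V(\pi)$.

Let $\pi'$ be the policy of this setting, and let $F$ be its set of randomized points in $N$. At each point of $F$, the first switch not fixed in position $1$ is fractional, and every visit to the point reaches it. Hence $|F|\le m$ and $\mathrm{hit}_{\pi'}(F)\le\Gamma_m\delta$.

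For $\pi\in\Pi_\delta$, take $N$ to be its set of randomized points and fix arbitrary actions on $F$. The coupling in Section 2 gives the final assertion. ∎

### B.4 Proof of Proposition 3.3

With probability $\delta$, the first step leads to a decision state; otherwise it leads to an absorbing state with no reward. At the decision state, action $i\in\{1,2\}$ pays one unit to objective $i$ in each of the remaining $H-1$ steps. Choosing uniformly is $\delta$-diffuse and gives each objective $\delta(H-1)/2$. Every deterministic policy gives one objective zero. ∎

### B.5 Proof of Corollary 3.4

Let $\mathcal K$ be the finite set of deterministic policies whose values are within $\Gamma_{m+1}\delta H$ of $\mathbf V(\pi)$. For any further reward function $r_0$ with values in $[0,1]$, apply Theorem 3.2 to $r_0,r_1,\dots,r_m$, with $N$ the set of randomized points of $\pi$. The resulting policy $\pi'$ is a mixture of deterministic policies that differ from it only on $F$. They all lie in $\mathcal K$, and one of them has $V_0\ge V_0(\pi)$.

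All occupancy measures have total mass $H$. So every linear functional on them is, up to a shift and a positive scaling, the value of such an $r_0$. Hence no hyperplane strictly separates the occupancy measure of $\pi$ from those of $\mathcal K$. ∎

## C Proofs for Section 4

*Proof of Theorem 4.1.* We use the following guarantee, established by Qiu et al. (2024, Appendix D) in their analysis of the exploration algorithm. With probability at least $1-\xi$, there are bonuses $\beta_{i,h}(s,a)$ such that
$$\big|\hat r_{i,h}+\hat{\mathbb P}_hf-r_{i,h}-\mathbb P_hf\big|(s,a)\le\beta_{i,h}(s,a)\qquad\text{for all }f:\mathcal S\to[0,H],$$
and, for every $i$,
$$\max_\pi\ \mathbb E_\pi\sum_{h=1}^H\beta_{i,h}(s_h,a_h)\le\varepsilon_T:=O\Big(\sqrt{H^6|\mathcal S|^2|\mathcal A|\varrho/T}\Big).$$
Here $\beta_{i,h}$ is the sum of their reward and transition bonuses. The transition bonus equals $H$ at unvisited pairs, so our completion of the empirical model preserves the first inequality.

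Telescoping the Bellman equations along trajectories of the true model gives $|\hat V_i(\pi)-V_i(\pi)|\le\varepsilon_T$ for all $\pi$ and $i$. Hence $|\hat V_i^*-V_i^*|\le\varepsilon_T$. The empirical and true values of $\mathrm{TCH}_\lambda$ thus differ by at most $2\varepsilon_T$, uniformly in $\pi$ and $\lambda$. It follows that
$$\mathrm{TCH}_\lambda(\hat\sigma_\lambda)\le\min_{\sigma\in\Pi_{\mathrm D}}\mathrm{TCH}_\lambda(\sigma)+4\varepsilon_T.$$
Since $\mathrm{TCH}_\lambda$ is $1$-Lipschitz in $\mathbf V$ for the norm $\|\cdot\|_\infty$, Theorem 3.2 completes the proof. ∎

## D Proofs for Section 5

We use the following special case of the partial coloring theorem of Reis and Rothvoss (2023).

**Lemma D.1.** *There is an absolute constant $C$ such that the following holds. Let $\mathcal B\subseteq\mathbb R^M$ be symmetric and convex, with standard Gaussian measure at least $e^{-2M}$. Let $L$ be a subspace of dimension at least $M/4$. Then some $\chi\in C\mathcal B\cap L\cap[-1,1]^M$ has at least $M/8$ coordinates equal to $\pm1$, and it can be found in randomized polynomial time.*

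*Proof of Theorem 5.1.* Make the current policy deterministic at all unvisited points. Let $F$ be its set of randomized points, and apply Lemma A.1. Let $M$ be the number of positive entries of $y$, so that $|F|\le M/2$.

Each $\|\bar{\mathbf r}_e\|_\infty$ is at most the expected length of the segment that starts with $e$. The segments of an episode are disjoint, so
$$\sum_ey_e\|\bar{\mathbf r}_e\|_\infty\le H.$$
Call $e$ *large* if $y_e\|\bar{\mathbf r}_e\|_\infty>4H/M$. There are at most $M/4$ large entries. Let $L$ consist of the vectors $\chi\in\mathbb R^M$ that vanish on the large entries and for which $(y_e(1+\chi_e))_e$ satisfies (1). This is a subspace of dimension at least $M/4$.

Let $\mathcal B$ be the intersection of the $m$ slabs
$$\Big|\sum_{e\text{ not large}}\chi_e\,y_e\,\bar r_{e,i}\Big|\le\frac{4H}{\sqrt M}\sqrt{2\log(4+2m/M)},\qquad i\in[m].$$
Each coefficient vector has Euclidean norm at most $4H/\sqrt M$. So each slab has Gaussian measure at least $1-1/(2+m/M)$. By the inequality of Šidák (1967), the measure of an intersection of symmetric slabs is at least the product of their measures. Here that product is at least $e^{-2M}$.

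Take $\chi$ from Lemma D.1. After changing its sign if necessary, at least $M/16$ of its coordinates equal $-1$. By Lemma A.1, $(y_e(1+\chi_e))_e$ defines a policy whose value differs from the current one by
$$O\Big(H\sqrt{\log(2+m/M)/M}\Big)$$
in each objective. For this policy, $M$ is replaced by at most $15M/16$.

Repeat while $M>M_0$. The errors are dominated by a geometric series, and their sum is $O\big(H\sqrt{\log(2+m/M_0)/M_0}\big)$. This is at most $\varepsilon H$ for $M_0=C'\varepsilon^{-2}\log(2+m\varepsilon^2)$ with a sufficiently large absolute constant $C'$. The final policy randomizes at no more than $M_0/2$ points. ∎
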